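# The Approximability of Learning Small Decision Trees from Sparse Numerical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For Boolean data, finding a smallest decision tree is fixed-parameter tractable in the treewidth of the incidence graph. Whether this extends to numerical features was left open. We show that it does not, even approximately. Consider data with $n$ examples and features in total, made up of a fixed number $d\ge 2$ of numerical features and a single one-hot encoded categorical attribute. Unless P = NP, the best approximation ratio achievable on such data in polynomial time is $2^{\Theta(\sqrt{\log n})}$. For $d=2$ the treewidth is at most 3.

For arbitrary numerical data whose graph of non-zero entries has fixed treewidth $k$, we achieve ratio $2^{O((\log n)^{1-1/(2k+3)})}$ in polynomial time. In contrast, for every $\beta<1$, ratio $2^{(\log n)^\beta}$ is NP-hard on unrestricted Boolean data. Under the Exponential Time Hypothesis, ratio $2^{k^\beta}$ cannot be achieved on Boolean data of treewidth $k$ in time $2^{2^{o(k)}}n^{O(1)}$.

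**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms → Approximation algorithms analysis

**Keywords and phrases** decision trees, numerical features, treewidth, approximation algorithms, hardness of approximation

## 1 Introduction

Decision trees are a standard model for classifying data, and small ones are valued because a person can read them. A *classification instance (CI)* consists of positive and negative *examples*, each of which assigns a number to every *feature*. Each inner node of a decision tree compares one feature with a threshold. The basic learning task is NP-hard [10, 12].

> Minimum Decision Tree Size (DTS): given a CI $E$, find a smallest decision tree that classifies every example of $E$ correctly.

Two kinds of structure are known to make DTS tractable regardless of the size of the solution. The first is low width. The *incidence graph* joins each example to the features on which it is non-zero. For Boolean data, DTS is fixed-parameter tractable in the treewidth, and even the rank-width, of this graph [3, 6]. The second is low dimension: Kobourov et al. [13] solve instances with $d$ numerical features in time $n^{O(d)}$.

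The manuscript [3] closes by asking whether the width-based approach extends to unbounded domains with threshold tests. The lower bound of [13] shows, under the Exponential Time Hypothesis, that the exponent of the running time would have to grow with the width. This leaves room for a common generalization of both results, namely a polynomial-time algorithm for every fixed treewidth.

We rule this out and determine the approximability of the simplest case that mixes the two kinds of structure. A *$d$-table* has $d$ numerical features and one categorical attribute, encoded by one Boolean feature per category. Either part alone is solvable in polynomial time. We prove that **for every fixed $d\ge2$, the approximation threshold of DTS on $d$-tables is $2^{\Theta(\sqrt{\log n})}$**, assuming P ≠ NP (Theorems 3 and 8). In particular, treewidth 3 does not even permit a polylogarithmic ratio.

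Bounded treewidth is nevertheless useful. For every fixed treewidth $k$ we achieve ratio $2^{O((\log n)^{1-1/(2k+3)})}$, with any number of numerical features. The same algorithm handles planar incidence graphs (Theorem 9). Without a structural assumption, we show that every ratio $2^{(\log n)^\beta}$ with $\beta<1$ is NP-hard. That reduction also gives a conditional doubly exponential lower bound for approximating DTS on Boolean data of small treewidth (Theorem 4).

Our main lower bound rests on a two-coloured set of $2^{O(r^2)}$ points in the plane. It has $2^r$ disjoint parts, and deleting *any one* of them shrinks the smallest decision tree by a factor of $2^r$. This lets two numerical features express a choice among $2^{\Theta(\sqrt{\log n})}$ alternatives. The matching algorithm shows, in effect, that a constant number of numerical features cannot express much more.

Earlier inapproximability results place no bound on the width. Hancock et al. [10] exclude ratio $2^{(\log n)^\beta}$ unless NP has quasi-polynomial algorithms. Exponential-time assumptions exclude even a polynomial increase in size [1, 14]. Under P ≠ NP alone, the best bounds known to us exclude constant ratios [15]. On the positive side, Eiben et al. [9] handle large domains when both the solution size and the maximum Hamming distance between examples are parameters.

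We reuse several known ideas. Decoding a proof from short lists is standard in reductions to monotone satisfiability [2, 8]. The algorithm uses a variant of dyadic decision trees [5], a trade-off between depth and cost in the spirit of [17], the layering of Barenboim and Elkin [4], and threshold rounding [11].

## 2 Preliminaries

### 2.1 Complexity and Approximation

Logarithms are binary, and $[m]=\{1,\dots,m\}$. An algorithm has *ratio* $\alpha$ if its solutions cost at most $\alpha$ times the optimum. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas of size $N$ cannot be decided in time $2^{N^{o(1)}}$. We need the following PCP theorem of Dinur, Fischer, Kindler, Raz, and Safra.

▶ **Proposition 1** ([7]). *For every $\beta\in(0,1)$ there are a constant $q$ and a polynomial-time algorithm with the following behaviour. It maps a 3-CNF formula $\varphi$ of size $N$ to a system of constraints, each on at most $q$ variables, over an alphabet $\Sigma$ of size $2^{O(\log^\beta N)}$. If $\varphi$ is satisfiable, then so is the system. Otherwise, no assignment satisfies more than a $2^{-\Omega(\log^\beta N)}$ fraction of the constraints.*

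### 2.2 Graphs and Treewidth

A graph has *density at most $\kappa$* if every subgraph with $v$ vertices has at most $\kappa v$ edges. It is *$k$-thin* if every non-empty minor has a vertex of degree at most $k$. Graphs of treewidth at most $k$ are $k$-thin, and planar graphs are 5-thin. Every minor of a $k$-thin graph has density at most $k$. A graph that becomes a forest after deleting $d$ vertices has treewidth at most $d+1$.

### 2.3 Classification Problems

An *example* over a feature set $F$ is a function $e:F\to\mathbb Z$. A CI is a finite family $E=E^+\uplus E^-$ of examples in which no positive example equals a negative one. We put $n=|E|+|F|$. A feature is *Boolean* if it only takes the values 0 and 1. The incidence graph $G_I(E)$ has vertex set $E\cup F$ and an edge $ef$ whenever $e(f)\neq0$.

A CI is a *$d$-table* if, apart from $d$ arbitrary features, it only has Boolean features, and every example is non-zero on at most one of these. The incidence graph of a $d$-table has treewidth at most $d+1$.

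### 2.4 Decision Trees

A *decision tree (DT)* is a rooted binary tree whose leaves are labelled $+$ or $-$. Each inner node, or *test*, carries a feature $f$ and a threshold $t\in\mathbb Z$. An example $e$ goes right if $e(f)>t$ and left otherwise. The points that reach a node therefore form a product of intervals. A test on $f$ *cuts* a set of values of $f$ if it sends some of them each way.

We write $|T|$ for the number of leaves of $T$, and $\mathrm{opt}(E)$ for the least $|T|$ over all DTs that classify $E$ correctly. Counting all $2|T|-1$ nodes instead changes ratios by a factor of at most 2.

A *certificate* for $e\in E$ is a set of tests such that every example of the opposite class is separated from $e$ by one of them. Let $\mathrm{cert}(e)$ be the least size of a certificate. The greedy set cover algorithm finds one of size at most $(1+\ln n)\,\mathrm{cert}(e)$.

▶ **Lemma 2.** *Given a DT $T$ and a certificate of size $p(e)$ for each example $e$ that $T$ misclassifies, one can compute in polynomial time a correct DT with at most $|T|+\sum_e p(e)$ leaves.*

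Proof. Let $e$ be misclassified at a leaf. Replace the leaf by a path that performs the tests of the certificate and follows $e$. The leaf at the end receives the class of $e$, and the leaves hanging off the path keep the old label. This adds $p(e)$ leaves and corrects $e$. It creates no new error, since no example of the opposite class reaches the end of the path. Repeat until no error remains. ◀

## 3 Introducing Boards and Proving Hardness

This section proves our two lower bounds.

▶ **Theorem 3.** *There is a constant $c>0$ such that approximating DTS within ratio $2^{c\sqrt{\log n}}$ is NP-hard on 2-tables, and hence on numerical CIs of treewidth at most 3.*

▶ **Theorem 4.** *Let $\beta\in(0,1)$. Approximating DTS on Boolean CIs within ratio $2^{(\log n)^\beta}$ is NP-hard. Unless ETH fails, no algorithm achieves ratio $2^{k^\beta}$ on Boolean CIs of treewidth $k$ in time $2^{2^{o(k)}}n^{O(1)}$.*

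Both proofs use the same kind of gadget. An *$(m,r)$-board with unit $L$* is a CI together with pairwise disjoint sets $P_{j,a}$ of positive examples, for $j\in[m]$ and $a\in[2^r]$, that satisfy two conditions.

- **(B1)** For all $a_1,\dots,a_m$, deleting $P_{1,a_1},\dots,P_{m,a_m}$ leaves a CI with optimum at most $mL$.
- **(B2)** For every $J\subseteq[m]$ with $|J|\le m/2$, deleting all $P_{j,a}$ with $j\in J$ leaves a CI with optimum at least $2^r mL$.

▶ **Lemma 5.** *Fix $\beta\in(0,1)$, and let Proposition 1 map $\varphi$ to $m$ constraints. Let $r=\lceil q\log|\Sigma|+\log^\beta N\rceil$. From an $(m,r)$-board with unit $L$ one can construct a CI $E$ such that:*

1. *if $\varphi$ is satisfiable, then $\mathrm{opt}(E)\le(q+1)mL$;*
2. *otherwise, $\mathrm{opt}(E)\ge 2^{\Omega(\log^\beta N)}\,mL$.*

*The construction takes time polynomial in $N$, $L$, and the size of the board. It only adds Boolean features, and every example is non-zero on at most one of them.*

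Proof. We may assume that every constraint involves a variable and has a satisfying assignment. List the satisfying assignments of constraint $j$ as $s_{j,1},\dots,s_{j,2^r}$, with repetitions if necessary. Let $\deg(i)\geq 1$ be the number of constraints that contain variable $i$.

For each variable $i$ and each $\sigma\in\Sigma$, create Boolean features $z_{i,\sigma,l}$ for $l\in[L\deg(i)]$. Replace each example of $P_{j,a}$ by several copies, one for each variable $i$ of constraint $j$ and each $l\in[L\deg(i)]$. This copy has $z_{i,s_{j,a}(i),l}=1$. All other entries of the new features are 0.

Suppose that $s$ satisfies all constraints. Test the features $z_{i,s(i),l}$ one after another, with a positive leaf to the right of each test. This takes at most $qmL$ tests. For every $j$, it removes all copies of the examples in some set $P_{j,a_j}$. By (B1), another $mL$ leaves suffice.

Conversely, let $T$ be a correct DT with $|T|=g\,mL$. If $g\ge2^r$, the bound in (2) holds, so assume $g<2^r$. Let $\Lambda_i$ be the set of all $\sigma$ such that $T$ tests *every* feature $z_{i,\sigma,l}$. Counting tests gives
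$$\sum_i\deg(i)\,|\Lambda_i|\le gm.\tag{1}$$
Call constraint $j$ *covered* if there is an $a$ with $s_{j,a}(i)\in\Lambda_i$ for all variables $i$ of $j$.

If $j$ is not covered, then every example of every $P_{j,a}$ has a copy whose new non-zero feature is never tested. Setting all new features to 0 therefore turns $T$ into a DT that is correct on the board, except possibly on sets $P_{j,a}$ with $j$ covered. By (B2), more than $m/2$ constraints are covered.

By (1), at most $m/4$ constraints contain a variable with $|\Lambda_i|>4g$. Give each variable an independent uniformly random value from its list, or an arbitrary value if the list is empty. At least $m/4$ constraints are then satisfied with probability at least $(4g)^{-q}$ each. If $\varphi$ is unsatisfiable, Proposition 1 forces $g\ge2^{\Omega(\log^\beta N)}$. ◀

The next lemma is the heart of Theorem 3. The coordinates of an example encode a set $U\subseteq[r]$ and its complement as sorted lists, with the class written at the end of both. Reading a list entry multiplies the size of the tree by about $M$. Reading $r$ entries suffices for all sets $U$ but one, and we are free to choose the exception.

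▶ **Lemma 6.** *For all $m,r\ge1$, an $(m,r)$-board with two features and unit $2^{O(r^2)}$ can be constructed in time $m^{O(1)}2^{O(r^2)}$.*

Proof. Put $M=2^{3r+6}$ and $L=2^{r+1}M^r$. For $U=\{u_1<\dots<u_i\}\subseteq[r]$, a class $\sigma\in\{+,-\}$, and $\alpha\in[M]^{r+1}$, define the word
$$w(U,\sigma,\alpha)=\alpha_1\,u_1\;\alpha_2\,u_2\;\cdots\;\alpha_i\,u_i\;\alpha_{i+1}\,\sigma .$$
It consists of $i+1$ *entries*, each a *digit* followed by a *marker*. No word is a proper prefix of another. Fix an order on the markers, order the words lexicographically, and identify each word with its rank. The words with a given prefix then form an interval.

The *tile* is the CI that contains, for all $U,\sigma,\alpha,\alpha'$, an example $e(U,\sigma,\alpha,\alpha')$ of class $\sigma$ with features
$$x=w(U,\sigma,\alpha),\qquad y=w([r]\setminus U,\sigma,\alpha').$$
Let $P_U$ consist of the positive examples with set $U$. The tile has size $2^{O(r^2)}$.

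*Claim 1: For every $A\subseteq[r]$, the tile without $P_A$ has optimum at most $L$.*

Once a prefix of $x$ or $y$ is known, threshold tests can read the next entry, with one branch per possible outcome. For $t=1,\dots,r$, read the next entry of $x$ if $t\in A$, and of $y$ otherwise. If its marker is $t$, continue with $t+1$. If not, read that word to its end and output the class found there. If all $r$ markers are as expected, then $U=A$, and we output $-$.

This is correct outside $P_A$. Suppose that the first unexpected marker appears in step $t$, say in $x$. Then $U$ and $A$ agree on $[t-1]$, and $t\notin U$. We have read $|[t-1]\setminus U|\le r-|U|-1$ entries of $y$, and we read $|U|+1$ entries of $x$ in total. The case of $y$ is symmetric. So every run reads at most $r$ entries. A run is determined by $U$, $\sigma$, and the digits it reads. Hence there are at most $2^{r+1}M^r$ leaves.

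*Claim 2: The tile has optimum at least $M^{r+1}/(4(r+2))$.*

For $p\ge1$, a *$p$-cell* is the set of words with a given prefix of length $2p-1$. The $p$-cells are disjoint intervals, and each determines the first $p$ digits.

Let $T$ be a correct DT, and fix $\alpha,\alpha'$. We build sets $U_t\subseteq[t]$, starting with $U_0=\emptyset$. The *candidates* in round $t\in\{0,\dots,r\}$ are the examples $e(U,\sigma,\alpha,\alpha')$ with $U\cap[t]=U_t$. Their $x$-values lie in one $(|U_t|+1)$-cell, and their $y$-values lie in one $(t-|U_t|+1)$-cell. Both classes occur among them. So there is a test $v_t$ that all candidates reach and that separates two of them. This test cuts one of the two cells. If $t<r$, let $U_{t+1}=U_t\cup\{t+1\}$ when $v_t$ tests $x$, and $U_{t+1}=U_t$ otherwise.

Let $e$ be a candidate in round $r$. It passes through $v_0,\dots,v_r$, which need not be distinct. Suppose that $p$ rounds produced a test on $x$ and $p'=r+1-p$ produced a test on $y$. If $p\ge1$, the last of the former cuts the $p$-cell containing $e(x)$. Likewise, if $p'\ge1$, a test on the path of $e$ cuts the $p'$-cell containing $e(y)$. Charge $(\alpha,\alpha')$ to the pair consisting of the leaf of $e$ and the number $p$.

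Now fix a leaf and $p$, and let $I$ be the interval of $x$-values admitted by the leaf. If $p\geq1$, the $p$-cell containing $e(x)$ meets $I$ but is not contained in it. At most two $p$-cells have this property. The same holds for $y$. Hence $p+p'=r+1$ of the digits are determined up to four possibilities, and at most a $4M^{-(r+1)}$ fraction of all $(\alpha,\alpha')$ is charged to this pair. There are $r+2$ values of $p$, which proves Claim 2.

The board consists of $m$ copies of the tile, translated along the diagonal so that their $x$-ranges are disjoint and their $y$-ranges are disjoint. The sets $P_{j,a}$ are the sets $P_U$ of copy $j$. Separating the copies by $m-1$ tests and applying Claim 1 gives (B1).

For (B2), note that a test can separate two examples of the same copy for at most one copy. Restrict a correct DT to an intact copy, and contract the tests that separate none of its examples. By Claim 2, at least $M^{r+1}/(4(r+2))-1\ge M^{r+1}/(8(r+2))$ tests remain. At least $m/2$ copies are intact, so the number of tests is at least
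$$\frac m2\cdot\frac{M^{r+1}}{8(r+2)}=\frac{M}{2^{r+5}(r+2)}\,mL\ge2^r mL .$$
◀

If the number of features may grow with $r$, a much smaller board exists. It uses a set system with small intersections, as in [16].

▶ **Lemma 7.** *For all $m,r\ge1$, a Boolean $(m,r)$-board with $O(r+\log m)$ features and unit $2^{O(r)}$ can be constructed in time $m^{O(1)}2^{O(r)}$.*

Proof. A word in $[2^{12}]^r$ agrees in more than $r/6$ positions with at most $2^r\cdot2^{10r}$ words. We can therefore greedily pick $2^r$ words that pairwise agree in at most $r/6$ positions. View each word as a set of position–letter pairs. This gives $r$-element sets $S_1,\dots,S_{2^r}\subseteq[\ell]$, where $\ell=2^{12}r$, whose pairwise intersections have size at most $r/6$. Let $\mathcal Z_a$ be the family of subsets of $[\ell]$ that miss $S_a$ and meet every other $S_b$.

We claim that a set $X$ meeting all members of all families $\mathcal Z_a$ has size at least $3r/2$. Choose $a$ to maximize $|X\cap S_a|$. The set $[\ell]\setminus(X\cup S_a)$ misses $X$, so it is not in $\mathcal Z_a$. Thus $S_b\subseteq X\cup S_a$ for some $b\ne a$. It follows that $|X\cap S_a|\ge|X\cap S_b|\ge5r/6$, and so $|X|\ge5r/3-r/6=3r/2$.

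Choose a constant $M$ with $M^{r/2}\ge2^{\ell+2r+3}$ for all $r\geq 1$, and put $L=4(2M)^r$. We use $\ell$ coordinates with values in $[M]\times\{0,1\}$, ordered lexicographically. Each coordinate is represented by its $2M-1$ Boolean threshold features. For $\alpha\in[M]^\ell$ and $Z\subseteq[\ell]$, the point $e(\alpha,Z)$ has $i$-th coordinate $(\alpha_i,1)$ if $i\in Z$, and $(\alpha_i,0)$ otherwise.

Add $\lceil\log m\rceil+1$ address bits, and give each $j\in[m]$ its own address of even parity. At this address, all points $e(\alpha,\emptyset)$ are negative examples, and $P_{j,a}$ consists of all points $e(\alpha,Z)$ with $Z\in\mathcal Z_a$. At every address of odd parity, all points $e(\alpha,\emptyset)$ are positive examples.

For (B1), read the address, which has at most $4m$ values. At address $j$, read the coordinates in $S_{a_j}$, and answer $+$ exactly if one of them has second component 1. This uses at most $mL$ leaves.

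For (B2), consider a correct DT and an index $j\notin J$. A negative example is tested on every address bit, since flipping any one bit gives a positive example. So negative examples with different addresses reach different leaves. Consider the leaf of $e(\alpha,\emptyset)$ at address $j$, and let $X$ be the set of coordinates $i$ in which this leaf excludes the value $(\alpha_i,1)$. By correctness, $X$ meets every member of every $\mathcal Z_a$, so $|X|\ge3r/2$.

The leaf and $X$ determine $\alpha_i$ for all $i\in X$. Hence one leaf serves at most a $2^\ell M^{-3r/2}$ fraction of all $\alpha$. In total there are at least $(m/2)M^{3r/2}2^{-\ell}\ge2^rmL$ leaves. ◀

Proof of Theorem 3. Apply Lemmas 5 and 6 with $\beta=1/2$. Since $r=O(\sqrt{\log N})$, we obtain in polynomial time a 2-table with $n=N^{O(1)}$. The bounds on its optimum in the two cases of Lemma 5 differ by a factor of $2^{\Omega(\sqrt{\log N})}\geq2^{\Omega(\sqrt{\log n})}$. ◀

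Proof of Theorem 4. Apply Lemmas 5 and 7 with some $\beta'\in(\beta,1)$. We obtain in polynomial time a Boolean CI with $n=N^{O(1)}$. Deleting the features of the board from its incidence graph leaves a forest, so its treewidth is $k=O(\log N)$. For large $N$, the gap $2^{\Omega(\log^{\beta'}N)}$ exceeds both $2^{(\log n)^\beta}$ and $2^{k^\beta}$. Finally, $2^{2^{o(k)}}n^{O(1)}=2^{N^{o(1)}}$. ◀

## 4 An Approximation Algorithm for Sparse Data

We now match Theorem 3 on tables and extend the algorithm to bounded treewidth. Constants hidden by the $O$-notation in this section may depend on $d$ and $k$.

▶ **Theorem 8.** *For every fixed $d$, DTS on $d$-tables can be approximated in polynomial time within ratio $2^{O(\sqrt{\log n})}$.*

▶ **Theorem 9.** *For every fixed $k\ge1$, DTS on CIs with a $k$-thin incidence graph can be approximated in polynomial time within ratio $2^{O((\log n)^{1-1/(2k+3)})}$. This covers treewidth at most $k$ and, with $k=5$, planar incidence graphs.*

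### 4.1 The Main Ideas of the Algorithm

A DT for a table does two things. It *splits* the space of the numerical features into boxes, and inside some boxes it *peels off* the examples of some categories. We restrict the splits to an $M$-ary hierarchy of intervals of depth $h$, where $M\approx n^{1/h}$. This costs a factor of $(Mh)^{O(d)}$.

Afterwards, each path makes only $O(h)$ choices of a direction in which to split, each among constantly many options. Correctness becomes a system of implications: a wrongly labelled example in a leaf must have been peeled off earlier. Rounding the linear relaxation loses a constant factor per choice, hence $2^{O(h)}$ overall. The two losses balance at $h=\sqrt{\log n}$.

Bounded treewidth brings three further difficulties. First, an example can have many non-zero entries. We remove most of them and pay for the resulting errors with certificates. Second, peels can be nested, but after this truncation only $k$ deep. Third, the order of peels matters. We fix an order by arranging the features in $h$ layers, and sparsity ensures that this duplicates few leaves.

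### 4.2 Records and Preliminary Results

A *$(d,k,\kappa)$-sparse instance* is a family of labelled examples with values in $\{0,\dots,n-1\}$, together with a set of $d$ *global* features and a *penalty* $p(e)\ge0$ for each example. We require that:

- every example is non-zero on at most $k$ non-global features;
- the *co-occurrence graph*, which joins two non-global features if some example is non-zero on both, has density at most $\kappa$.

Equal examples of opposite classes are allowed. The *cost* of a DT $T$ is $|T|$ plus the penalties of the examples it misclassifies.

▶ **Lemma 10.** *If $G_I(E)$ is $k$-thin, one can compute in polynomial time a $(0,k,4k^3)$-sparse instance with at most $2n$ examples and features and the following property. Any DT within ratio $\alpha$ of its minimum cost can be turned in polynomial time into a correct DT for $E$ with $O(\alpha\log^2n)\cdot\mathrm{opt}(E)$ leaves.*

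Proof. Order the vertices of $G=G_I(E)$ so that each has at most $k$ later neighbours. Obtain $e^\circ$ from $e$ by setting to 0 all features that come before $e$. Let $H$ be the co-occurrence graph of the examples $e^\circ$.

For fixed $i<j\le k$, the graph that joins the $i$-th and $j$-th later neighbours of each example is a minor of $G$. Hence $G\cup H$ has density at most $k+k\binom k2\le k^3$.

For $U\subseteq F$, let $X(U)$ be the set of examples with an earlier neighbour in $U$. Then $|X(U)|\le k|U|$. A DT that only uses features of $U$ treats $e$ and $e^\circ$ alike unless $e\in X(U)$. We claim that if every two examples of opposite classes differ on $U$, then
$$\sum_{e\in X(U)}\mathrm{cert}(e)\le8k^5|U|.\tag{2}$$

Take degrees in the subgraph of $G\cup H$ induced by $U\cup X(U)$. For $e\in X(U)$, choose an earlier neighbour $f\in U$. Use two tests to pin down $e(g)$ for each $g\in U$ that is adjacent to $e$ or to $f$. This includes $f$ itself. Add one separating test for each example of the opposite class that lies in $X(U)$ and is adjacent to $f$.

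Suppose that an example $e'$ of the opposite class is not separated from $e$. Then $e'(f)=e(f)\ne0$, so $e'\notin X(U)$. The two examples differ on some $g\in U$ that is not pinned down. Thus $e(g)=0$ and $e'(g)\ne0$. Both $f$ and $g$ come after $e'$, so they are adjacent in $H$, and $g$ was pinned down after all. This contradiction shows $\mathrm{cert}(e)\le2\deg(e)+2\deg(f)$. Each $f$ is chosen at most $k$ times, and the degrees sum to at most $2k^3(k+1)|U|$. This proves (2).

Give $e^\circ$ the size of a greedy certificate for $e$ as its penalty. Let $S$ be the set of features of an optimal DT for $E$. By (2) with $U=S$, this DT has cost $O(\log n)\,\mathrm{opt}(E)$ on the examples $e^\circ$.

Conversely, let $T$ have cost $c$ on these examples, and let $U$ consist of $S$ and the features of $T$. Each error of $T$ on $E$ is either paid for in $c$ or lies in $X(U)$. By (2), Lemma 2 yields a correct DT with $O(\log n)(c+\mathrm{opt}(E))$ leaves.

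Finally, replace each feature $f$ by the two features $\max(f,0)$ and $\max(-f,0)$, and replace positive values by their ranks. This preserves the available tests, up to exchanging children. It multiplies the density by at most 4. ◀

We will round formulas of the following kind. The variables have non-negative weights, one variable is required to be true, and every other clause is an implication $u\to v_1\vee\dots\vee v_w$. The right-hand side may be empty, and $w$ is the *width* of the clause.

▶ **Lemma 11.** *Suppose that we are given numbers $\theta(v)\in(0,1]$ such that $\theta(u)\ge\sum_i\theta(v_i)$ for every implication. If the formula is satisfiable, then a satisfying assignment within ratio $1/\min_v\theta(v)$ of the minimum weight can be found in polynomial time.*

Proof. Minimize the weight over non-negative vectors $\xi$ in which the required variable has value 1 and $\xi_u\le\sum_i\xi_{v_i}$ for every implication. Make $v$ true exactly if $\xi_v\ge\theta(v)$. If $u$ is true, then its right-hand side is non-empty and $\sum_i\xi_{v_i}\ge\sum_i\theta(v_i)$. So some $v_i$ is true. Every true variable has $\xi_v\ge\min\theta$, which gives the ratio. ◀

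Fix a $(d,k,\kappa)$-sparse instance with $k\geq1$ and $n\ge2$, and a positive integer $h=O(\sqrt{\log n})$. Put
$$M=\lceil n^{1/h}\rceil,\qquad K=d+k,\qquad \Delta=2\kappa M .$$

**Layers.** In rounds $1,2,\dots$, delete from the co-occurrence graph all vertices whose current degree is at most $\Delta$. Less than a $1/M$ fraction of the vertices survives each round, so $h$ rounds suffice. The *layer* $\lambda(f)\in[h]$ is the round in which $f$ is deleted. Each feature has at most $\Delta$ neighbours in its own or higher layers.

**Intervals.** All intervals consist of integers in $[0,M^h)$. An interval is *canonical* if it has the form $[aM^i,(a+1)M^i)$. Unless it is a singleton, it has $M$ canonical children. The *pieces* of an interval are its maximal canonical subintervals. They partition it, and there are at most $2Mh$ of them. Put $J^\uparrow=[\min J,M^h)$. If $J$ is a piece of $(t,M^h)$, then every piece of $J^\uparrow$ is also a piece of $(t,M^h)$.

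**Records.** The records are the nodes of a rooted tree. A record $\rho$ has a set of *active* features and a box $B_\rho$, which assigns a canonical interval to each active feature. Let $E(\rho)$ be the set of examples in this box. We call $\rho$ *empty* if $E(\rho)=\emptyset$.

At the root, the global features are active, each with interval $[0,M^h)$. Empty records have no children. A non-empty record $\rho$ has two kinds of children.

- For each active feature $f$ whose interval is not a singleton, it has $M$ *split children*. Each replaces this interval by one of its children.
- If the path from the root to $\rho$ has fewer than $k$ peels, then $\rho$ has a *peel child* $\rho[f,J]$ for each inactive feature $f$ and each canonical $J$ with $0\notin J$. This child makes $f$ active with interval $J$.

Every path has at most $k$ peels and $Kh$ splits. An example lies in at most $K+k(h+1)$ children of a record, and hence in $2^{O(h\log (h+1))}$ records altogether. Since $M^h\le2^hn$, the number of records is polynomial in $n$.

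A peel child $\pi=\rho'[g,J]$ *precedes* $\rho$ if both of the following hold:

- $\rho'$ is $\rho$ or an ancestor of $\rho$;
- if the path from $\rho'$ to $\rho$ starts with a peel on a feature $f$, then $\lambda(g)>\lambda(f)$.

**The formula.** The *actions* of a non-empty record are the classes $+$ and $-$ and the features on which it can be split. The formula $\Phi$ has a variable $x_\rho$ of weight 1 for each record, a variable $x_{\rho,a}$ of weight 0 for each action, and a variable $x_e$ of weight $p(e)$ for each example. It requires the variable of the root to be true and has the following implications.

- **(C1)** $x_\rho\to\bigvee_a x_{\rho,a}$, for each non-empty $\rho$.
- **(C2)** $x_{\rho,f}\to x_{\rho'}$, for each split child $\rho'$ of $\rho$ on $f$.
- **(C3)** $x_{\rho[f,J]}\to x_{\rho[f,J']}$, for each piece $J'$ of $J^\uparrow$.
- **(C4)** $x_{\rho,\sigma}\to x_e\vee\bigvee\{x_\pi\mid\pi\text{ precedes }\rho,\ e\in E(\pi)\}$, for each class $\sigma$ and each $e\in E(\rho)$ not of class $\sigma$.

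Clauses (C1) have width at most $K+2$. Clauses (C4) have width at most $1+(Kh+k+1)k(h+1)$. Fix a common upper bound $w=O(h^2)$ with $w\geq2$.

### 4.3 Proof of the Upper Bounds

We first translate between satisfying assignments and DTs. A record or action is *selected* if its variable is true.

▶ **Lemma 12.** *A satisfying assignment of $\Phi$ can be turned in polynomial time into a DT whose cost is at most the weight of the assignment. This DT only misclassifies examples $e$ for which $x_e$ is true.*

Proof. We build a DT $T_\rho$ for each selected record $\rho$, and output the one for the root. If $\rho$ is empty, then $T_\rho$ is a leaf.

Otherwise, go through the inactive features $f$ in order of decreasing layer. By (C3), the intervals $J$ with $\rho[f,J]$ selected cover an upward closed set of values. The maximal ones partition this set. Separate them by threshold tests, from the highest to the lowest, and attach $T_{\rho[f,J]}$ to the right of each test.

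After these peels, use one selected action, which exists by (C1). If it is a class, create a leaf. If it is a feature, separate the $M$ child intervals and attach the trees of the split children, which are selected by (C2).

Each selected record contributes at most one leaf, and every example that arrives at $T_\rho$ lies in $E(\rho)$. Suppose that $e$ is misclassified at the leaf of $\rho$ and $x_e$ is false. By (C4), $e$ lies in a selected record $\rho'[g,J]$ that precedes $\rho$. Then $T_{\rho'}$ peels off $e$ on a feature of layer at least $\lambda(g)$. By the definition of precedence, $e$ cannot reach the leaf of $\rho$, a contradiction. ◀

▶ **Lemma 13.** *Let $\gamma=(2Mh)^{K+1}(\Delta+3)$. For every DT $T$, the formula $\Phi$ has a satisfying assignment of weight at most $\gamma^{k+1}$ times the cost of $T$.*

Proof. Make $x_e$ true for the examples that $T$ misclassifies. We select records and actions by a recursive procedure. Its input is a record $\rho_0$, which is the root or a peel child, and a set $Y\subseteq E(\rho_0)$ such that:

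> $(*)$ Every example of $E(\rho_0)\setminus Y$ lies in a selected record that precedes $\rho_0$ and all descendants of $\rho_0$.

The procedure selects $\rho_0$, some of its descendants, and some of their actions. It satisfies all clauses with these premises, except that (C3) for $\rho_0$ is left to the caller. Suppose that the path to $\rho_0$ has $j$ peels and that $Y$ reaches $s$ leaves of $T$. We show by induction on $k-j$ that at most $\gamma^{k-j+1}\max(s,1)$ records are selected. The lemma follows by starting at the root with all examples.

If $Y=\emptyset$, select $\rho_0$ and, unless it is empty, the action $+$. This suffices by $(*)$. Otherwise, work with a copy of $T$ in which all branches not reached by $Y$ are removed and the resulting unary tests are contracted. This copy has $s$ leaves and classifies $Y$ as before. All of its thresholds are non-negative. Below, "active" refers to $\rho_0$.

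*Splits.* The *trunk* consists of the nodes of $T$ that are reached without turning right at a test on an inactive feature. For a trunk node $v$, let $C_v\subseteq B_{\rho_0}$ be the box of points that reach $v$ when all inactive features are 0.

Let $\rho$ be obtained from $\rho_0$ by splits. The trunk nodes $v$ with $B_\rho\subseteq C_v$ form a path from the root of $T$. Its last node $v(\rho)$ is either a leaf or a test on an active feature that cuts $B_\rho$. We select $\rho_0$. At each selected non-empty $\rho$, we select the class or the feature of $v(\rho)$ as its action. In the latter case we select all split children on that feature and continue with them. Call the records selected in this way *trunk records*.

A trunk record $\rho$ *enters* a trunk node $v$ if it is the first record on the path from $\rho_0$ to $\rho$ whose box lies in $C_v$. In that case, every split on this path was caused by a proper ancestor of $v$. So each side of $B_\rho$ either equals the corresponding side of $B_{\rho_0}$, or has a parent interval that is not contained in the corresponding side of $C_v$. In both cases it is a piece of that side of $C_v$. Distinct trunk records have distinct boxes. Therefore
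$$\text{at most }(2Mh)^K\text{ records enter any trunk node.}\tag{3}$$

A trunk record that enters no node is the unique child of its parent that is still cut by the same test. Such records form chains of length at most $h$. Hence there are at most $2s(h+1)(2Mh)^K\le s(2Mh)^{K+1}$ trunk records.

*Peels.* If $j=k$, all inactive features are 0 on $Y$, so $T$ does not test them and we select no peels. Otherwise, suppose that a non-empty trunk record $\rho$ enters at least one test on an inactive feature $f$. Let $t$ be the least threshold among these tests. Select $\rho[f,J]$ for every piece $J$ of $(t,M^h)$. This satisfies (C3). By (3), it selects at most $s(2Mh)^{K+1}$ peel children in total.

We check (C4) for a trunk record $\rho$ whose selected action is a class. Let $e\in E(\rho)$ have the other class. If $e\notin Y$, then $(*)$ applies. If $e\in Y$ reaches the leaf $v(\rho)$, then $x_e$ is true. Otherwise, $e$ leaves the path to $v(\rho)$ at a test on an inactive feature. Some record between $\rho_0$ and $\rho$ enters this test. That record has a selected peel child which contains $e$ and precedes $\rho$.

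*Recursion.* For each peel child $\pi$ just selected, let $Y_\pi$ be the set of examples in $Y\cap E(\pi)$ that lie in none of the just selected peel children preceding $\pi$. The pair $(\pi,Y_\pi)$ satisfies $(*)$, and we recurse on it. Let $s_\pi$ be the number of leaves reached by $Y_\pi$.

To bound these numbers, let $\pi=\rho[f,J]$ and $e\in Y_\pi$. The example $e$ exceeds the threshold of a test on $f$ on the path to $v(\rho)$. So it leaves the trunk at some test $u$ of this path, on an inactive feature $g$. If a proper ancestor of $\rho$ entered $u$, then $e$ would not be in $Y_\pi$. Thus $\rho$ enters $u$, and $e$ lies in a selected peel child of $\rho$ on $g$. This child cannot precede $\pi$, so $\lambda(g)\le\lambda(f)$. Moreover, $e$ is non-zero on both $f$ and $g$. Hence $f$ is $g$ or one of the at most $\Delta$ neighbours of $g$ in the same or a higher layer.

The leaf of $e$ determines $u$ and $g$. There are then at most $(2Mh)^K$ choices for $\rho$, at most $\Delta+1$ for $f$, and at most $2Mh$ for $J$. Adding the number of selected peel children gives
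$$\sum_\pi\max(s_\pi,1)\le s(2Mh)^{K+1}(\Delta+2).$$
By induction, the total number of selected records is at most
$$s(2Mh)^{K+1}\bigl(1+(\Delta+2)\gamma^{k-j}\bigr)\le\gamma^{k-j+1}s .$$
◀

For fixed $d,k,\kappa$ and our range of $h$, we have $\gamma^{k+1}=2^{O((\log n)/h)}$. It remains to choose the numbers $\theta$ for Lemma 11.

Proof of Theorem 8. Make the $d$ numerical features global, and replace their values by their ranks. This gives a $(d,1,0)$-sparse instance. Let $h=\lceil\sqrt{\log n}\rceil$. Call a record *peeled* if its path from the root contains a peel.

We strengthen $\Phi$ in two ways. We delete all variables $x_e$, and we empty the right-hand side of (C4) for every peeled record. By Lemma 12, a satisfying assignment of the new formula yields a correct DT.

The assignment that Lemma 13 constructs from an optimal DT also satisfies the new formula. It makes no $x_e$ true. After contraction, the tree tests each Boolean feature at most once on a path. So along any path of trunk records, each Boolean feature is peeled at most once. Since each example is non-zero on at most one such feature, $Y_\pi=E(\pi)$ for every selected peel child $\pi$. No inactive feature is tested in the recursive call for $\pi$. Hence a class is selected at a peeled record only if all its examples have that class.

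Put $c=K+2$. For a record $\rho$ with $i$ splits on its path, let
$$\theta(x_\rho)=\begin{cases}c^{-i}&\text{if $\rho$ is not peeled,}\\ c^{-i-Kh-1}/w&\text{if $\rho$ is peeled,}\end{cases}\qquad\theta(x_{\rho,a})=\theta(x_\rho)/c .$$
The condition of Lemma 11 holds for (C1) because there are at most $c$ actions. It holds with equality for (C2) and (C3). In a clause (C4) with non-empty right-hand side, the premise has $\theta\ge c^{-Kh-1}$, and the right-hand side consists of at most $w$ peeled records. So the condition holds there too.

We have $1/\min\theta\le wc^{2Kh+2}=2^{O(h)}$. The overall ratio is $2^{O(h+(\log n)/h)}=2^{O(\sqrt{\log n})}$. ◀

Proof of Theorem 9. By Lemma 10, it suffices to treat $(0,k,4k^3)$-sparse instances. Let $h=\lceil(\log n)^{1/(2k+3)}\rceil$ and $\tau=(Kh+1)h$.

Consider the path from the root to a record $\rho$. A peel on $f$ that comes after $i$ splits of this path has *time* $ih+h-\lambda(f)$, which is less than $\tau$. The *signature* of $\rho$ lists the times of its peels in order, padded with $\tau$ to length $k$. We order $\{0,\dots,\tau\}^k$ lexicographically.

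If $\pi=\rho'[g,J]$ precedes $\rho$, then $\pi$ has the smaller signature. Indeed, the two signatures agree on the peels up to $\rho'$. The next entry for $\rho$ is either $\tau$, or the time of a peel after more splits, or the time of a peel at $\rho'$ in a lower layer than $g$. Each of these exceeds the time of the peel on $g$.

Let $b(\rho)$ be the number of elements of $\{0,\dots,\tau\}^k$ larger than the signature of $\rho$. Let $i(\rho)$ be the number of splits on its path, and define
$$\mathrm{rk}(\rho)=(Kh+1)\,b(\rho)+i(\rho).$$
All ranks are less than $R=(Kh+1)(\tau+1)^k=O(h^{2k+1})$. The split children of $\rho$ and the records preceding $\rho$ have larger rank than $\rho$. The two records in a clause (C3) have equal rank. Therefore
$$\theta(x_\rho)=w^{-2\,\mathrm{rk}(\rho)},\qquad\theta(x_{\rho,a})=w^{-2\,\mathrm{rk}(\rho)-1},\qquad\theta(x_e)=w^{-2R}$$
satisfy the condition of Lemma 11.

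By Lemmas 11, 12, and 13, we obtain ratio
$$\gamma^{k+1}w^{2R}=2^{O((\log n)/h+h^{2k+2})}=2^{O((\log n)^{1-1/(2k+3)})}.$$
This bound absorbs the factor $O(\log^2n)$ from Lemma 10. ◀

## 5 Conclusion

Low dimension and low treewidth each make smallest decision trees computable, but the two tractability results do not combine. Two numerical features and one one-hot encoded attribute already give an approximation threshold of $2^{\Theta(\sqrt{\log n})}$, unless P = NP. Bounded treewidth still permits a ratio that is NP-hard to achieve on unrestricted data. Several questions remain.

- Our bounds match for tables, but not for all data of treewidth $k\ge3$. There, the exponent of $\log n$ lies between $1/2$ and $1-1/(2k+3)$. Does its true value grow with $k$?
- Our main lower bound uses two numerical features. What is the best ratio for 1-tables, and more generally for treewidth 2?
- The reduction depends on tests that are shared by many boxes and paid for only once, which is specific to size. Does the height of a decision tree admit an approximation scheme on numerical data of bounded treewidth?
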